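\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\vt}{\vartheta}
\newcommand{\ph}{\varphi_n}

\begin{document}
\title{Localization of two Poisson sources on the plane:\\ short proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two sources at unknown points of the plane send Poisson signals to $K$
detectors. Chernoyarov, Dachian, Farinetto and Kutoyants found the limit
behaviour of estimators of these points for smooth, cusp-type and
change-point type fronts, and characterized the identifiable configurations of
detectors. Short self-contained proofs of their four theorems are given. One
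application of H\"older's inequality controls the posterior tails for all
three fronts, and identifiability is read off from two equations. The two
singular theorems need corrections, which are stated and shown to be
necessary.
\end{abstract}

\noindent MSC 2020 Classification: 62F12, 62F15, 62M05.

\noindent{\sl Key words}: Poisson process, source localization, Bayesian
estimator, identifiability.

\section{Introduction}

Consider $K$ detectors on the plane which count particles coming from two
sources and from a constant background. Each signal arrives with a delay
proportional to the distance travelled. The positions of the sources are to be
estimated from the counts, when all intensities are multiplied by a large
factor~$n$.

For one source, smooth, cusp-type and discontinuous fronts were studied
in~\cite{CK}, \cite{CDK} and~\cite{FKT} respectively; the Poisson cusp model
goes back to~\cite{D03}. Two sources were treated in~\cite{CDFK}. There the
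smooth case is deduced from Theorems~2.4 and~2.5 of~\cite{Kut98}. Each singular
case takes three lemmas, which verify the hypotheses of Theorem~1.10.2 of
Ibragimov and Khasminskii~\cite{IH}, and the lower bounds are also quoted
from~\cite{IH}. The identifiability criterion is obtained by going through five
arrangements of sources and perpendicular bisectors.

Here the four theorems of~\cite{CDFK} are proved, under the same numbers,
without quoting any theorem of asymptotic statistics. The main step is
Lemma~\ref{tail}. It writes the posterior density at a distant point as a
product of three factors. One is controlled by the Hellinger affinity, and the
other two involve only the posterior density at a \emph{true} parameter value,
which Jensen's inequality bounds. The three limit likelihood ratios then come
from one exact formula and dominated convergence. The maximum likelihood
estimator is handled by an integration by parts.

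Several ingredients are borrowed. The normalized likelihood ratio, the passage
to the limit in its integrals and the derivation of the lower bound from the
Bayes risk belong to the method of~\cite{IH}; see also~\cite{GGS}. Jensen's
inequality is a standard tool for the posterior denominator, see,
e.g.,~\cite[(15)]{J}. There and in~\cite{B}, following Le~Cam~\cite{LC}, the
numerator is controlled by tests. Bounds without tests are known for fractional
posteriors~\cite{BPY}. I have not found the symmetric use of H\"older's
inequality in Lemma~\ref{tail} elsewhere. Bounding the random part of a
log-likelihood against its quadratic drift is classical, see, e.g.,~\cite{Y}.

Theorems~1 and~4 are proved exactly as in~\cite{CDFK}. Theorems~2 and~3 do not
hold as printed there, for two reasons. First, the formulas for the limit
fields contain slips, which are indicated below. Second, the proofs suppose
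that the two signals reach each detector at different times, while the
statements do not. We obtain the limit law and moments at every parameter
value, simultaneous arrivals included, and uniformity and efficiency wherever
the arrivals are distinct. Section~4 shows that the last two properties can
fail, for every estimator, near a simultaneous arrival.

\section{Main results}

\subsection{Model of observations}

The detectors are distinct points $D_1,\dots,D_K\in\RR^2$. The pair of sources
$\vt=(\vt^{(1)},\vt^{(2)})$ ranges over an open bounded convex set
$\Theta\subset\RR^4$, on which the arrival times
\[
\tau_{i,k}(\vt)=\nu^{-1}|D_k-\vt^{(i)}|,\qquad i=1,2,\quad k=1,\dots,K,
\]
are positive. We observe independent Poisson processes $X_k$ on $[0,T]$ with
intensities $n\lambda_k(\vt,t)$. In all three models
$0<\lambda_0\le\lambda_k(\vt,t)\le C$. Here and below $c,C$ are positive
constants independent of $n$, which may change from line to line.

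Write $\lambda(\vt)$ for the function $(k,t)\mapsto\lambda_k(\vt,t)$. For
functions of $(k,t)$ put $\int f=\sum_k\int_0^Tf\,\dd t$,
$\int f\,\dd X=\sum_k\int_0^Tf\,\dd X_k$ and $\|f\|^2=\int f^2$. Throughout
Section~2 we assume the identifiability condition common to the three limit
theorems of~\cite{CDFK}, called $\mathscr R_4$ there:
\begin{equation}\label{id}
\inf\bigl\{\|\lambda(\vt')-\lambda(\vt)\|:\ \vt,\vt'\in\Theta,\
|\vt'-\vt|>\varepsilon\bigr\}>0\qquad\text{for every }\varepsilon>0.
\end{equation}

The likelihood is
$L(\vt)=\exp\{\int\ln(\lambda(\vt)/\lambda_0)\,\dd X
-n\int(\lambda(\vt)-\lambda_0)\}$. We use Campbell's formula
\cite[Section~3.2]{Ki}: for bounded complex $f$,
\[
\Ex_\vt\exp\int f\,\dd X=\exp\Bigl\{n\int(e^f-1)\lambda(\vt)\Bigr\}.
\]
For $\vt_1,\dots,\vt_N\in\Theta$, $z\in\mathbb C^N$ and
$r_l=\lambda(\vt_l)/\lambda(\vt)-1$, it gives
\begin{equation}\label{exact}
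\Ex_\vt\prod_l\Bigl(\frac{L(\vt_l)}{L(\vt)}\Bigr)^{z_l}
=\exp\Bigl\{n\int F_z(r)\lambda(\vt)\Bigr\},\quad
F_z(r)=\prod_l(1+r_l)^{z_l}-1-\sum_lz_lr_l.
\end{equation}
The vector $r$ stays in a fixed compact subset of $(-1,\infty)^N$, on which
\begin{equation}\label{taylor}
F_z(r)=G_z(r)+O(|r|^3),\qquad
G_z(r)=\frac12\Bigl(\sum_lz_lr_l\Bigr)^2-\frac12\sum_lz_lr_l^2.
\end{equation}
In particular $|F_z(r)|\le C|r|^2$. For $N=1$ we also have
$F_{1/2}(r)=-\frac12(\sqrt{1+r}-1)^2\le-cr^2$. Hence
$\Lambda=L(\vt')/L(\vt)$ satisfies
\begin{equation}\label{mom}
\Ex_\vt\Lambda^{1/2}\le e^{-cn\|\lambda(\vt')-\lambda(\vt)\|^2},\qquad
\Ex_\vt\Lambda^{\pm2}\le e^{Cn\|\lambda(\vt')-\lambda(\vt)\|^2}.
\end{equation}

\subsection{Maximum likelihood and Bayesian estimators}

Let the prior $\Pi$ have a continuous positive density $w$ on $\Theta$, and let
$\Pi_n$ be the posterior. The Bayesian estimator (BE) $\tilde\vt_n$ is the mean
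of $\Pi_n$. The maximum likelihood estimator (MLE) $\hat\vt_n$, which appears
only in the smooth case, maximizes $L$ over the closure of~$\Theta$.

We say that $\ph^{-1}(\bar\vt_n-\vt)$ \emph{converges to $\xi_\vt$ in law and
in moments, uniformly on} $\KK$, if
\[
\sup_{\vt\in\KK}\bigl|\Ex_\vt f\bigl(\ph^{-1}(\bar\vt_n-\vt)\bigr)
-\Ex f(\xi_\vt)\bigr|\longrightarrow0
\]
for all bounded continuous $f$ and for $f(u)=|u|^p$, $p>0$. For compact $\KK$
it suffices to show that the first expectation, taken at $\vt_n$, tends to
$\Ex f(\xi_{\vt_0})$ whenever $\vt_n\to\vt_0$ in $\KK$. This also shows that
$\Ex f(\xi_\vt)$ is continuous on $\KK$. An estimator is \emph{asymptotically
efficient at} $\vt_0$ if
\begin{equation}\label{lb}
\lim_{\varepsilon\to0}\ \liminf_{n\to\infty}\
\sup_{|\vt-\vt_0|\le\varepsilon}\ph^{-2}\,\Ex_\vt|\bar\vt_n-\vt|^2
\ge\Ex|\xi_{\vt_0}|^2
\end{equation}
holds for all estimators $\bar\vt_n$, with equality for the given one.

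The BEs are treated once for all three fronts. Fix $\alpha>0$ and a compact
$\KK\subset\Theta$, and put $\ph=n^{-1/\alpha}$.

\medskip\noindent\textit{Conditions $\mathscr A$.}
\begin{description}
\item[$\mathscr A_1$.] $\|\lambda(\vt')-\lambda(\vt)\|^2\le C|\vt'-\vt|^\alpha$
for $\vt,\vt'\in\Theta$.
\item[$\mathscr A_2$.] $\|\lambda(\vt')-\lambda(\vt)\|^2\ge c|\vt'-\vt|^\alpha$
for $\vt\in\KK$, $\vt'\in\Theta$.
\item[$\mathscr A_3$.] For each $\vt_0\in\KK$ there is a positive measurable
random field $Z$ on $\RR^4$ such that, whenever $\vt_n\to\vt_0$ in $\KK$, the
finite-dimensional distributions of $Z_n(u)=L(\vt_n+\ph u)/L(\vt_n)$ under
$\Pb_{\vt_n}$ converge to those of $Z$.
\end{description}
By~\eqref{id} and the boundedness of $\Theta$, it is enough to check
$\mathscr A_2$ for small $|\vt'-\vt|$.

\begin{proposition}\label{P}
Under $\mathscr A_1$, the BE is consistent uniformly on every compact subset of
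$\Theta$. Under $\mathscr A_1$--$\mathscr A_3$, the vector
\begin{equation}\label{xi}
\xi_{\vt_0}=\frac{\int_{\RR^4}uZ(u)\,\dd u}{\int_{\RR^4}Z(u)\,\dd u}
\end{equation}
is well defined, and $\ph^{-1}(\tilde\vt_n-\vt)$ converges to $\xi_\vt$ in law
and in moments, uniformly on $\KK$. The BE is then asymptotically efficient at
every interior point of $\KK$.
\end{proposition}

\begin{proof}
Given $\vt\in\KK$, divide $\Theta$ into the cells
$Q_j=\Theta\cap\bigl(\vt+\ph(j+[0,1)^4)\bigr)$, $j\in\mathbb Z^4$. They have
diameter at most $2\ph$, and $\vt\in Q_0$.

\begin{lemma}\label{tail}
Under $\mathscr A_1$, for large $n$, all $\vt\in\KK$ and all non-empty cells,
\[
\Ex_\vt\Pi_n(Q_j)\le C(|j|+2)^2\sup_{\vt'\in Q_j}
e^{-cn\|\lambda(\vt')-\lambda(\vt)\|^2}.
\]
\end{lemma}

\begin{proof}
We may suppose $\Pi(Q_j)>0$. Let $q=L/\int_\Theta L\,\dd\Pi$ be the density of
$\Pi_n$ with respect to $\Pi$, and let $\vt'\in Q_j$. Restrict the denominator
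of $q$ to $Q_j$ and apply Jensen's inequality to $x\mapsto x^{-2}$.
By~\eqref{mom} and $\mathscr A_1$,
\[
\Ex_{\vt'}q(\vt')^2\le\frac1{\Pi(Q_j)^3}\int_{Q_j}
\Ex_{\vt'}\Bigl(\frac{L(y)}{L(\vt')}\Bigr)^{-2}\Pi(\dd y)
\le\frac C{\Pi(Q_j)^2}.
\]
Likewise $\Ex_\vt q(\vt)^2\le C/\Pi(Q_0)^2$. Since
$\Lambda=L(\vt')/L(\vt)=q(\vt')/q(\vt)$, we have the identity
\[
q(\vt')=\bigl(\Lambda^{1/2}\bigr)^{1/2}\,\bigl(q(\vt)^2\bigr)^{1/4}\,
\bigl(\Lambda\,q(\vt')^2\bigr)^{1/4}.
\]
The factor $\Lambda$ in the last bracket changes $\Pb_\vt$ into $\Pb_{\vt'}$.
So H\"older's inequality and~\eqref{mom} give
\[
\Ex_\vt q(\vt')\le\bigl(\Ex_\vt\Lambda^{1/2}\bigr)^{1/2}
\bigl(\Ex_\vt q(\vt)^2\bigr)^{1/4}\bigl(\Ex_{\vt'}q(\vt')^2\bigr)^{1/4}
\le\frac{Ce^{-cn\|\lambda(\vt')-\lambda(\vt)\|^2}}{\sqrt{\Pi(Q_0)\Pi(Q_j)}}.
\]
After integration over $Q_j$, it remains to see that
$\Pi(Q_j)/\Pi(Q_0)\le C(|j|+2)^4$. On some closed $\varepsilon$-neighbourhood
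of $\KK$ inside $\Theta$ we have $c\le w\le C$. Thus $\Pi(Q_0)\ge c\ph^4$, and
$\Pi(Q_j)\le C\ph^4$ if $(|j|+2)\ph\le\varepsilon$. For the other cells,
$\Pi(Q_j)\le1\le\varepsilon^{-4}(|j|+2)^4\ph^4$.
\end{proof}

\emph{Consistency and moments.} Non-empty cells have $|j|\le C/\ph$. By the
lemma and~\eqref{id}, the expected posterior mass of
$\{\vt':|\vt'-\vt|>\varepsilon\}$ is at most $C\ph^{-6}e^{-c_\varepsilon n}$
for large $n$. As $\Theta$ is bounded, uniform consistency follows.

Now assume $\mathscr A_2$ and $\mathscr A_3$ too. Let $\vt_n\to\vt_0$ in $\KK$,
and let $\mu_n$ be the image of $\Pi_n$ under
$\vt'\mapsto u=(\vt'-\vt_n)/\ph$. Write $\mu_n(f)$ for the integral of $f$, so
that $\ph^{-1}(\tilde\vt_n-\vt_n)=\mu_n(u)$. The lemma and $\mathscr A_2$ give,
for every $p>0$ and large $n$,
\begin{equation}\label{post}
\Ex_{\vt_n}\mu_n(|u|^p)\le C\sum_{j\in\mathbb Z^4}(|j|+2)^{p+2}
e^{-c(|j|-2)_+^\alpha}<\infty.
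\end{equation}
By Jensen's inequality all moments of $\mu_n(u)$ are bounded. Convergence of
moments will therefore follow from convergence in law.

\emph{Convergence in law.} Let $B_R=\{|u|\le R\}$. A change of measure, the
Cauchy--Schwarz inequality, \eqref{mom} and $\mathscr A_1$ give, for
$u,u'\in B_R$ and large $n$,
\[
\Ex_{\vt_n}|Z_n(u')-Z_n(u)|
=\Ex_{\vt_n+\ph u}\Bigl|\frac{Z_n(u')}{Z_n(u)}-1\Bigr|
\le\bigl(e^{C|u'-u|^\alpha}-1\bigr)^{1/2}.
\]
By Fatou's lemma $Z$ obeys the same bound, and $\Ex Z(u)\le1$. For continuous
$f$, the integrals of $fZ_n$ and $fZ$ over $B_R$ are thus approximated in mean
by Riemann sums, uniformly in $n$. These sums converge jointly in law by
$\mathscr A_3$. On $B_R$ the density of $\mu_n$ is proportional to
$Z_n(u)w(\vt_n+\ph u)$, and the last factor tends uniformly to $w(\vt_0)>0$.
Hence the conditional means converge:
\begin{equation}\label{local}
\mu_n(f\mid B_R)\Longrightarrow
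M_R(f):=\frac{\int_{B_R}fZ\,\dd u}{\int_{B_R}Z\,\dd u}.
\end{equation}

The quantity $M_R(|u|)$ increases with $R$, and
$\mu_n(|u|\mid B_R)\le\mu_n(|u|)$. So \eqref{post} and~\eqref{local} give
$\Ex\sup_RM_R(|u|)<\infty$. If $Z$ had infinite integral, $M_R(|u|)$ would tend
to infinity. Therefore $Z$, and then also $|u|Z$, is almost surely integrable,
and $M_R(u)\to\xi_{\vt_0}$. Finally,
\[
|\mu_n(u)-\mu_n(u\mid B_R)|\le\int_{|u|>R}(|u|+R)\,\dd\mu_n
\le\frac2R\,\mu_n(|u|^2),
\]
which has expectation at most $C/R$. Letting $n\to\infty$ and then
$R\to\infty$ gives $\mu_n(u)\Longrightarrow\xi_{\vt_0}$.

\emph{Efficiency.} Let $B\subset\KK$ be an open ball centred at $\vt_0$. The
maximal quadratic risk on $B$ of any estimator is at least the average risk of
the BE for the uniform prior on $B$. Apply what has been proved to that BE,
with $B$ in place of $\Theta$. By Fatou's lemma, the lower limit of its
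normalized average risk is at least the average of $\Ex|\xi_\vt|^2$ over $B$.
This function of $\vt$ is continuous, so shrinking $B$ gives~\eqref{lb}.
Uniform convergence of second moments gives equality for $\tilde\vt_n$.
\end{proof}

\subsubsection{Smooth fronts}

Let $\lambda_k(\vt,t)=\lambda_0+\sum_is_{i,k}(t-\tau_{i,k}(\vt))$. Put
$\gamma(\vt)=\nabla_\vt\ln\lambda(\vt)$, and let
$\mathrm I(\vt)=\int\gamma(\vt)\gamma(\vt)^\top\lambda(\vt)$ be the Fisher
information.

\medskip\noindent\textit{Conditions $\mathscr R$.} The functions $s_{i,k}$ are
of class $\mathcal C^2$, vanish on $(-\infty,0]$ and are positive on
$(0,\infty)$. The matrix $\mathrm I(\vt)$ is uniformly positive definite on
$\Theta$, and \eqref{id} holds.

\begin{theorem}
Assume $\mathscr R$. Uniformly on every compact $\KK\subset\Theta$, the MLE and
the BE are consistent, and $\sqrt n(\hat\vt_n-\vt)$ and
$\sqrt n(\tilde\vt_n-\vt)$ converge in law and in moments to
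$\mathcal N(0,\mathrm I(\vt)^{-1})$. Both estimators are asymptotically
efficient at every point of $\Theta$.
\end{theorem}

\begin{proof}
Take $\alpha=2$. Condition $\mathscr A_1$ holds because $\lambda$ is Lipschitz
in $\vt$. Taylor's formula and the positivity of $\mathrm I$ give
$\mathscr A_2$. Let $\vt_n\to\vt_0$ in $\KK$, and apply~\eqref{exact} to
$\prod_lZ_n(u_l)^{z_l}$. Then
$\sqrt n\,r_l\to g_l=\langle\gamma(\vt_0),u_l\rangle$ uniformly, so
by~\eqref{taylor} the exponent tends to $\int G_z(g)\lambda(\vt_0)$. The
exponential of this limit is $\Ex\prod_lZ(u_l)^{z_l}$ for
\[
Z(u)=\exp\bigl\{\langle u,\Delta\rangle-\tfrac12u^\top\mathrm I(\vt_0)u\bigr\},
\qquad\Delta\sim\mathcal N(0,\mathrm I(\vt_0)).
\]
For imaginary $z$ these expectations are the characteristic functions of the
logarithms, so $\mathscr A_3$ holds. Here
$\xi_{\vt_0}=\mathrm I(\vt_0)^{-1}\Delta$, and Proposition~\ref{P} gives the
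assertions on the BE.

For the MLE, put $\pi_k(t)=X_k(t)-n\int_0^t\lambda_k(\vt_n,s)\,\dd s$ and
$V_n=n^{-1/2}\sup_{k,t}|\pi_k(t)|$. Campbell's formula gives
$\Ex_{\vt_n}e^{\pm\pi_k(T)/\sqrt n}\le C$, so by Doob's inequality every moment
of $V_n$ is bounded. Integration by parts yields the pathwise bound
\begin{equation}\label{parts}
\Bigl|\int f\,\dd\pi\Bigr|\le C\sqrt n\,V_n\,
\sup_{k,t}\bigl(|f|+|\partial_tf|\bigr).
\end{equation}
The functions $\gamma(\vt)$ and $\partial_t\gamma(\vt)$ are bounded on $\Theta$,
and continuous in $\vt$ uniformly in $t$. With
$r=\lambda(\vt)/\lambda(\vt_n)-1$, we get
\begin{align*}
\ln\frac{L(\vt)}{L(\vt_n)}
&=\int\ln(1+r)\,\dd\pi-n\int\bigl(r-\ln(1+r)\bigr)\lambda(\vt_n)\\
&\le C\sqrt n\,V_n|\vt-\vt_n|-cn|\vt-\vt_n|^2.
\end{align*}
Indeed, the first integral vanishes at $\vt_n$ and has gradient
$\int\gamma(\vt)\,\dd\pi$ on the convex set $\Theta$. For the second we used
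$r-\ln(1+r)\ge cr^2$ and $\mathscr A_2$. The bound extends to the closure of
$\Theta$, and the left side is non-negative at $\hat\vt_n$. Hence
\[
\sqrt n\,|\hat\vt_n-\vt_n|\le CV_n,
\]
which bounds all moments. In particular, with probability tending to one,
$\hat\vt_n$ lies in $\Theta$ and solves the likelihood equation
\[
n^{-1/2}\int\gamma(\hat\vt_n)\,\dd\pi
=\sqrt n\int\gamma(\hat\vt_n)\bigl(\lambda(\hat\vt_n)-\lambda(\vt_n)\bigr).
\]
By~\eqref{parts} the left side is
$n^{-1/2}\int\gamma(\vt_0)\,\dd\pi+o_P(1)$, which converges in law to $\Delta$
by Campbell's formula. The right side is
$\mathrm I(\vt_0)\sqrt n(\hat\vt_n-\vt_n)+o_P(1)$. This proves uniform
convergence in law and in moments, and with it equality in~\eqref{lb}.
\end{proof}

\subsubsection{Cusp type fronts}

The notation and the lemmas of this subsection allow $0\le\kappa<\frac12$, with
$s_+^0$ meaning the indicator of $s>0$. They will thus cover change points as
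well. Put $\alpha=2\kappa+1$ and
\[
\lambda_k(\vt,t)=\lambda_0+\sum_{i=1}^2S_{i,k}(t)\,
\psi\bigl(t-\tau_{i,k}(\vt)\bigr),\qquad
\psi(s)=\min\bigl(\delta^{-\kappa}s_+^\kappa,1\bigr).
\]

\noindent\textit{Conditions $\mathscr C$.} The functions $S_{i,k}$ are positive
and continuous on $[0,T]$ (in~\cite{CDFK} they are $\mathcal C^1$). All arrival
times are at most $T$, and \eqref{id} holds.

\medskip
As $\Theta$ is open, the arrival times lie in $(0,T)$. There is a \emph{tie} at
$\vt$ if $\tau_{1,k}(\vt)=\tau_{2,k}(\vt)$ for some $k$. Call a compact
$\KK\subset\Theta$ \emph{admissible} if each difference
$\tau_{1,k}-\tau_{2,k}$ vanishes on $\KK$ either everywhere or nowhere. Every
single point is admissible, and so is every compact without ties.

A \emph{front} of $\vt_0$ is a pair $e=(k,\tau)$ for which the set
$I_e=\{i:\tau_{i,k}(\vt_0)=\tau\}$ is non-empty. Without ties there are $2K$
fronts. Let $m_{i,k}$ be the unit vector pointing from $\vt_0^{(i)}$ to $D_k$,
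and put
\[
g_{e,u}(v)=\delta^{-\kappa}\sum_{i\in I_e}S_{i,k}(\tau)
\Bigl[\bigl(v+\nu^{-1}\langle m_{i,k},u^{(i)}\rangle\bigr)_+^\kappa
-v_+^\kappa\Bigr],\qquad v\in\RR.
\]
Let $b_e(v)$ equal $\lambda_k(\vt_0,\tau-)$ for $v\le0$ and
$\lambda_k(\vt_0,\tau+)$ for $v>0$. If $\kappa>0$, then $b_e$ is constant, and
we take a measurable version of
\begin{equation}\label{Zc}
Z(u)=\exp\sum_e\Bigl\{\frac1{\sqrt{b_e}}\int_\RR g_{e,u}\,\dd W_e
-\frac1{2b_e}\int_\RR g_{e,u}^2\,\dd v\Bigr\},
\end{equation}
where the $W_e$ are independent two-sided Wiener processes. Without ties this
is the field of~\cite{CDFK}, provided the factor $\hat\Gamma_{i,k}$, printed
there both in $I_{i,k}$ and in front of it, is counted once.

\begin{theorem}
Assume $\mathscr C$ with $0<\kappa<\frac12$, and define $\xi_\vt$
by~\eqref{xi} and~\eqref{Zc}. The BE is consistent uniformly on all compacts.
Uniformly on admissible compacts, and in particular at every $\vt\in\Theta$,
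$n^{1/(2\kappa+1)}(\tilde\vt_n-\vt)$ converges to $\xi_\vt$ in law and in
moments. The BE is asymptotically efficient at every point without ties.
\end{theorem}

\begin{proof}
We check $\mathscr A$ with the help of the estimate
\begin{equation}\label{env}
|\psi(s+h)-\psi(s)|\le C|h|\,(|h|+|s|)^{\kappa-1},\qquad h\ne0.
\end{equation}
For $|s|\le2|h|$ it holds because both values of $\psi$ are at most
$C|h|^\kappa$. Otherwise $\psi$ has Lipschitz constant at most
$C|s|^{\kappa-1}$ between $s$ and $s+h$. Note that the right side
of~\eqref{env} is non-decreasing in $|h|$ and decreasing in $|s|$.

\begin{lemma}\label{dist}
Conditions $\mathscr A_1$ and $\mathscr A_2$ hold for admissible $\KK$.
\end{lemma}

\begin{proof}
Fix a detector and omit its index. Let $\tau_i,\tau_i'$ be the arrival times
for $\vt,\vt'$, and let $J_i$ be the interval between them, of length $h_i$.
The difference of the intensities is $f_1+f_2$, where
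$f_i(t)=S_i(t)[\psi(t-\tau_i')-\psi(t-\tau_i)]$. Integrating the square
of~\eqref{env} gives $\|f_i\|^2\le Ch_i^\alpha$, and hence $\mathscr A_1$.

Now let $\vt\in\KK$ and let $|\vt'-\vt|$ be small. Inside $J_i$ we have
$|f_i(t)|\ge c(t-\inf J_i)^\kappa$, so $\int_{J_i}f_i^2\,\dd t\ge ch_i^\alpha$.
By admissibility we can number the sources so that both $\tau_1\le\tau_2$ and
$\tau_1'\le\tau_2'$. Inside $J_1$, under one of the two parameters no signal has
arrived yet, so $f_1f_2\ge0$ there. Thus
$\|f_1+f_2\|^2\ge ch_1^\alpha\ge c\|f_1\|^2$. The triangle inequality now gives
$\|f_2\|\le C\|f_1+f_2\|$, and therefore
\[
\|f_1+f_2\|^2\ge c\,(h_1^\alpha+h_2^\alpha).
\]
At every point of $\Theta$ and for each $i$, the vectors
$m_{i,1},\dots,m_{i,K}$ span $\RR^2$. Otherwise all detectors would lie on a
line through the $i$-th source, and two nearby positions symmetric about this
line would contradict~\eqref{id}. So the map $\vt\mapsto(\tau_{i,k}(\vt))$ has
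injective differential. By compactness,
$\max_{i,k}|\tau_{i,k}(\vt')-\tau_{i,k}(\vt)|\ge c|\vt'-\vt|$ for $\vt\in\KK$
and small $|\vt'-\vt|$. Summing over the detectors gives $\mathscr A_2$.
\end{proof}

\begin{lemma}\label{lim}
Let $\vt_n\to\vt_0$ in an admissible compact. Put $H_z=G_z$ if $\kappa>0$ and
$H_z=F_z$ if $\kappa=0$. Then
\[
\Ex_{\vt_n}\prod_{l=1}^NZ_n(u_l)^{z_l}\longrightarrow
\exp\sum_e\int_\RR H_z\Bigl(\frac{g_{e,u_1}}{b_e},\dots,
\frac{g_{e,u_N}}{b_e}\Bigr)\,b_e\,\dd v.
\]
\end{lemma}

\begin{proof}
By admissibility, for each front $e=(k,\tau)$ the signals $i\in I_e$ have a
common arrival time $\tau_n\to\tau$ under $\vt_n$. In the exponent
of~\eqref{exact}, assign each $(k,t)$ to the nearest arrival time at detector
$k$, and substitute $t=\tau_n+\ph v$. Since $n\ph=\ph^{-2\kappa}$, the front
$e$ contributes
\[
\int\ph^{-2\kappa}F_z\bigl(r(k,\tau_n+\ph v)\bigr)\,
\lambda_k(\vt_n,\tau_n+\ph v)\,\dd v,
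\]
over an interval whose ends tend to $-\infty$ and $+\infty$. We have
\[
\tau_{i,k}(\vt_n+\ph u)=\tau_{i,k}(\vt_n)
-\ph\nu^{-1}\langle m_{i,k},u^{(i)}\rangle+o(\ph).
\]
Both arrival times are at distance at least $\ph|v|$ from $t$, so~\eqref{env}
gives $|\ph^{-\kappa}r_l|\le C(1+|v|)^{\kappa-1}$. The integrand is therefore
dominated by $C(1+|v|)^{2\kappa-2}$, which is integrable.

For fixed $v$, a signal $i\notin I_e$ contributes only $O(\ph^{1-\kappa})$ to
$\ph^{-\kappa}r_l$, again by~\eqref{env}. Hence, for almost every $v$,
$\lambda_k(\vt_n,\tau_n+\ph v)\to b_e(v)$ and
$\ph^{-\kappa}r_l\to g_{e,u_l}(v)/b_e(v)$. The claim follows by dominated
convergence, using~\eqref{taylor} when $\kappa>0$.
\end{proof}

For $\kappa>0$ the limit in Lemma~\ref{lim} equals $\Ex\prod_lZ(u_l)^{z_l}$ for
the log-Gaussian field~\eqref{Zc}. Taking $z$ imaginary gives $\mathscr A_3$.
A point without ties is interior to an admissible closed ball, so
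Proposition~\ref{P} gives all the assertions.
\end{proof}

\subsubsection{Change point type fronts}

Let $\kappa=0$. Each $g_{e,u}$ now has compact support, and
$b_e+g_{e,u}\ge\lambda_0$. With independent Poisson processes $Y_e$ on $\RR$ of
intensities $b_e$, put
\begin{equation}\label{Zp}
Z(u)=\exp\sum_e\Bigl\{\int_\RR\ln\Bigl(1+\frac{g_{e,u}}{b_e}\Bigr)\dd Y_e
-\int_\RR g_{e,u}\,\dd v\Bigr\}.
\end{equation}
Without ties, the formula printed in~\cite{CDFK} differs from~\eqref{Zp} in
three places. Its Poisson processes have unit intensity, the level before a
jump is $\lambda_0$ even for the later signal, and the linear term has the
opposite sign when $\langle m_{i,k},u^{(i)}\rangle>0$. A correction is needed:
for $\lambda_0\ge1$ each term of the printed exponent has positive drift in
both directions, so the printed field is not integrable.

\begin{theorem}
Assume $\mathscr C$ with $\kappa=0$, and define $\xi_\vt$ by~\eqref{xi}
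and~\eqref{Zp}. The BE is consistent uniformly on all compacts. Uniformly on
admissible compacts, and in particular at every $\vt\in\Theta$,
$n(\tilde\vt_n-\vt)$ converges to $\xi_\vt$ in law and in moments. The BE is
asymptotically efficient at every point without ties.
\end{theorem}

\begin{proof}
Campbell's formula for the processes $Y_e$ identifies the limit in
Lemma~\ref{lim} with $\Ex\prod_lZ(u_l)^{z_l}$, which gives $\mathscr A_3$.
Apply Lemma~\ref{dist} and Proposition~\ref{P}.
\end{proof}

\section{On identifiability}

If the two signals have the same shape, a detector learns only the unordered
pair of its distances to the sources. As in~\cite{CDFK}, the system is called
\emph{identifiable} if these $K$ pairs of distances determine the unordered
pair of sources. The two sources may coincide.

\begin{definition}
A cross is the union of two perpendicular lines.
\end{definition}

\begin{theorem}
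If no cross contains all the detectors, the system is identifiable. If the
sources may be anywhere on the plane, the converse holds as well.
\end{theorem}

\begin{proof}
The squared distances from a point $D$ to the sources $M\pm a$ are
\[
|D-M|^2+|a|^2\mp2\langle D-M,a\rangle.
\]
An unordered pair of numbers is determined by its sum and its absolute
difference. So $\{M\pm a\}$ and $\{M'\pm b\}$ give the same distances at $D$ if
and only if
\[
|D-M|^2+|a|^2=|D-M'|^2+|b|^2,\qquad
|\langle D-M,a\rangle|=|\langle D-M',b\rangle|.
\]
Suppose that two different pairs satisfy this at every detector. If $M\ne M'$,
the first equation defines a line, which is part of a cross. If $M=M'$, the
equations become
\begin{equation}\label{cross}
\langle a+b,a-b\rangle=0,\qquad
\langle D-M,a+b\rangle\,\langle D-M,a-b\rangle=0.
\end{equation}
The vectors $a\pm b$ are non-zero because the pairs differ, so~\eqref{cross}
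defines a cross.

Conversely, the cross with centre $M$ and orthonormal directions $e_1,e_2$ is
given by~\eqref{cross} with $a=e_1+e_2$ and $b=e_1-e_2$.
\end{proof}

The example in the last line is the reflection construction of~\cite{CDFK}.
Power sums of squared distances are also used in~\cite{JZ}, where a bisector
argument shows that $dN+1$ sensors in general position identify $N$ sources in
$\RR^d$.

\section{Discussions}

It remains to show that, under $\mathscr C$ alone, the restrictions concerning
ties cannot be removed from Theorems~2 and~3. Place $K\ge4$ detectors on the
horizontal axis. Let $\Theta$ be the ball of radius $\frac12$ about
$\vt_*=((0,1),(0,-1))$, and let $T$ be large. At $\vt_*$ both signals reach the
$k$-th detector at the same time $t_k$. Take
\[
S_{1,k}(t)=1,\qquad S_{2,k}(t)=1+(t-t_k)^2.
\]

To check~\eqref{id}, take $\vt\ne\vt'$ in the closure of $\Theta$. Each source
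stays in its own half-plane, so at some detector $k$ an arrival time changes.
Let $\sigma$ be the least of $\tau_{i,k}(\vt),\tau_{i,k}(\vt')$ over those $i$
for which these two times differ. Just after $\sigma$ the intensities differ by
$\psi(t-\sigma)(\epsilon_1S_{1,k}+\epsilon_2S_{2,k})(t)$, where
$\epsilon_i\in\{0,\pm1\}$ are not both zero. The second factor is a non-zero
polynomial, so $\|\lambda(\vt')-\lambda(\vt)\|>0$. Continuity and compactness
give~\eqref{id}. Thus the hypotheses of~\cite{CDFK} hold.

Now compare $\vt=((0,1+\varepsilon),(0,-1))$ with
$\vt'=((0,1),(0,-1-\varepsilon))$. Their arrival times are $(t_k+h_k,t_k)$ and
$(t_k,t_k+h_k)$, with $0<h_k\le\varepsilon/\nu$. For $s=t-t_k$, the
estimate~\eqref{env} gives
\[
|\lambda_k(\vt,t)-\lambda_k(\vt',t)|=s^2\,|\psi(s)-\psi(s-h_k)|\le C\varepsilon.
\]
Since $\kappa<\frac12$, we can choose $\varepsilon=\varepsilon_n$ with
$\varepsilon_n/\ph\to\infty$ and $n\varepsilon_n^2\to0$. By~\eqref{mom},
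$\Ex_\vt(\Lambda-1)^2\to0$, so the total variation distance between the two
laws tends to zero. Under one of them, any estimator errs by at least
$\varepsilon_n/2$ with probability at least $\frac12-o(1)$. Its normalized
maximal risk on every neighbourhood of $\vt_*$ therefore tends to infinity.
For each fixed $n$ the risk of the BE is bounded in $\vt$, so its normalized
second moments cannot converge uniformly near $\vt_*$. Nor can any estimator
attain a finite bound in~\eqref{lb} at $\vt_*$.

Finally, Proposition~\ref{P} uses nothing about sources and detectors. It
applies to any Poisson model with intensities bounded above and away from zero
that satisfies \eqref{id} and~$\mathscr A$. The proof of Theorem~4 works in
$\RR^d$, $d\ge2$, with two perpendicular hyperplanes in place of a cross.

\end{document}
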